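# A scheduled coherent Ising machine model attains the message-passing limit of Gaussian compressed sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** A coherent Ising machine (CIM) is operated through a few waveforms that are shared by all of its pulses. We determine what such waveforms can achieve in the truncated Wigner model with binarized feedback that Aonishi, Mimura, Okada and Yamamoto used for L0-regularized compressed sensing. For a class of random couplings that includes Gaussian compressed sensing and the Sherrington–Kirkpatrick model, we prove that this machine can emulate every first-order algorithm with coordinatewise Lipschitz updates and a fixed number of steps. Only the pump rate, the threshold and the feedback gain are scheduled, and the gain takes both signs. The running time and the required saturation parameter do not depend on the problem size, although we give no practical bounds on them. Consequently, for a known signal distribution, one run from an uninformed state estimates the support as accurately as Bayes-optimal approximate message passing, up to any tolerance. Conversely, with feedback refreshed at discrete times, no size-independent schedule does better, even when alternated with a fixed number of well-posed least-squares steps. This identifies the optimal critical line of the system under these conditions.

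## 1. Introduction

A measurement-feedback coherent Ising machine (CIM) is a network of optical parametric oscillator (OPO) pulses coupled through a matrix–vector multiplier [1, 2]. The problem fixes the couplings, and the optics fixes the nonlinearity. The user chooses the time dependence of a few global parameters. Thus, a basic question about the CIM is how well it can perform under the best schedule.

Compressed sensing (CS) gives this question a sharp form. A signal with $N$ components, a fraction $a$ of them non-zero, is to be reconstructed from $M=\alpha N$ linear observations. L1 minimization succeeds above the Donoho–Tanner line [3], whereas L0 minimization succeeds whenever $\alpha>a$ [4]. Aonishi et al. [5] proposed a hybrid system in which a CIM estimates the support and a classical digital processor (CDP) fits the non-zero values. Their statistical-mechanical analysis predicts an accurate steady state up to the line $\alpha=a$. In their noiseless simulations, however, an uninformed initial state reached it only in a smaller region, whose size depended on the threshold schedule. The size of this region under the best schedule remained open.

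One approach to better performance adds error-correction variables to every pulse [6, 7, 8]. Another studies annealing schedules by landscape analysis and dynamical mean-field theory [9, 10]. For digital algorithms, the benchmark is Bayes-optimal approximate message passing (AMP) [11, 12], which is optimal among first-order methods with a fixed number of steps [13, 14]. Continuation methods for specific non-convex penalties come close to its threshold [15, 16]. AMP relies on a nonlinearity tailored to the signal distribution and on a memory term, the Onsager correction. The CIM of [5] has neither. It has one amplified quadrature per pulse and a fixed cubic saturation, and each pulse transmits only its sign.

In this paper, we show that these restrictions can be overcome by scheduling alone, provided that the gain may change sign and the saturation parameter is large enough. For the random ensembles defined below, three global waveforms make the CIM emulate any fixed coordinatewise first-order algorithm (Theorem 1). In Gaussian CS, it therefore attains the error of Bayes-optimal AMP (Theorem 2). With feedback refreshed at discrete times, no size-independent operation of the hybrid system with well-posed CDP steps improves on this error (Theorem 3). To our knowledge, this is the first proof that a CIM model without auxiliary variables attains the message-passing threshold.

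The proof borrows three ideas. Generating polynomials of an unknown parameter by Lie brackets comes from ensemble control [17]. Addressing classes of sites by global pulses goes back to Lloyd [18]. Storing symbols in the digits of an analog variable is familiar from neural computation [19]. The lower bound reduces the hybrid system to a first-order method and then follows [13, 14].

## 2. Methods

### 2.1. The CIM and the hybrid system

Let $J$ be a symmetric $N\times N$ coupling matrix and $b\in\mathbb R^N$ a Zeeman term. The truncated Wigner stochastic differential equation (W-SDE) of [5] is

$$
\begin{aligned}
dc_i&=\big[(-1+p-c_i^2-s_i^2)c_i+\tilde K(F(h_i)-\eta)\big]dt+A_s^{-1}\sqrt{c_i^2+s_i^2+\tfrac12}\,dW_{i,1},\\
ds_i&=(-1-p-c_i^2-s_i^2)s_i\,dt+A_s^{-1}\sqrt{c_i^2+s_i^2+\tfrac12}\,dW_{i,2},
\end{aligned}\tag{1}
$$

with $c(0)=s(0)=0$. Here, $p$ is the pump rate, $\tilde K$ the feedback gain, $\eta$ the threshold and $A_s$ the saturation parameter. The $W_{i,k}$ are independent Brownian motions. The function $F$ is either $F_+(h)=h$ or $F_\pm(h)=|h|$. The local field is

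$$
h(t)=b-J\big(r\circ H(c(t_\Delta))\big),\tag{2}
$$

where $H(c)$ is $1$ for $c>0$ and $0$ otherwise, $\circ$ is the entrywise product, and the vector $r$ is fixed during a run.

The feedback is refreshed once per round trip of duration $\Delta$, so $t_\Delta=\Delta\lfloor t/\Delta\rfloor$. The equation in [5] is the case $\Delta=0$, with $t_\Delta=t$. Our statements for that case apply to every weak solution.

A *schedule* consists of a duration $T$ and bounded piecewise smooth functions $p,\tilde K,\eta$ on $[0,T]$. It does not depend on $N$, the site, the instance or the measurement outcomes. The output of a run is $\sigma=H(c(T))$.

In CS with observation matrix $A$ and observation $y$, we set

$$
J=A^TA-\mathrm{diag}(A^TA),\qquad b=A^Ty .\tag{3}
$$

A *CDP step* replaces $r$ by the minimizer of $\|y-Ar\|$ among vectors supported on $\{i:\sigma_i=1\}$. The hybrid system alternates CIM runs and CDP steps.

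### 2.2. First-order algorithms

A "vector" means a sequence of random vectors indexed by $N$, and "w.h.p." means with probability tending to one. Put $\|u\|_N^2=N^{-1}\sum_iu_i^2$. We write $u\approx_\varepsilon u'$ if $|u_i-u_i'|\le\varepsilon$ for all but $\varepsilon N$ sites.

A *first-order vector* is obtained from $b$ by a fixed finite sequence of two operations:

- multiplication of an earlier vector by $J$;
- coordinatewise application of a fixed Lipschitz function to finitely many earlier vectors.

A vector $u$ is *computable* if, for every $\varepsilon>0$, some first-order vector $u'$ satisfies $\|u-u'\|_N\le\varepsilon$ w.h.p.

An ensemble $(J,b)$ is *regular* if it has the following properties.

- **(R1)** For some constant $C$, w.h.p. $\|J\|\le C$ and $\|b\|_N\le C$.
- **(R2)** The empirical distribution of each first-order vector converges in probability, in quadratic Wasserstein distance, to a deterministic law. The limiting law of $b$ has no atoms.
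- **(R3)** There is $\gamma>0$ with the following property. For every $\rho>0$ there is $\nu>0$ such that, w.h.p., all sets $G$ of at most $\nu N$ sites satisfy $\|J_{GG}\|\le\rho$ and $\|(J^2)_{GG}-\gamma I\|\le\rho$.

### 2.3. Observation model and macroscopic equation

Let $y=Ax^0+n$, with $M/N\to\alpha\in(0,\infty)$. The entries of $A$ are independent $\mathcal N(0,1/M)$ variables, and those of $n$ are independent $\mathcal N(0,\beta^2)$ variables. The entries of $x^0$ are independent copies of

$$X\sim(1-a)\delta_0+a\,g(x)\,dx,\qquad 0<a<1 .$$

The three objects $A$, $n$ and $x^0$ are independent. We assume that $\int e^{\lambda|x|}g(x)dx<\infty$ for some $\lambda>0$, which covers the four densities used in [5]. The true support is $\xi_i=\mathbf 1\{x_i^0\ne0\}$. Appendix E shows that the ensemble (3) is regular.

For an independent standard Gaussian $Z$, let

$$\mathrm{mmse}(v)=\mathbb E\big(X-\mathbb E[X\mid X+\sqrt vZ]\big)^2 .$$

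This function is continuous, bounded and non-decreasing. Let $v_*\ge0$ be the largest solution of the macroscopic equation

$$
v=\beta^2+\mathrm{mmse}(v)/\alpha .\tag{4}
$$

The least probability of error in deciding from $X+\sqrt vZ$ whether $X\ne0$ is

$$
\mathcal E(v)=\int\min\{(1-a)\varphi_v(t),\ a\,(g*\varphi_v)(t)\}\,dt,\qquad \mathcal E(0)=0,
$$

where $\varphi_v$ is the $\mathcal N(0,v)$ density. It is continuous and non-decreasing in $v$. We measure accuracy by the support error $\mathrm{Err}(\sigma)=N^{-1}\#\{i:\sigma_i\ne\xi_i\}$ and the root-mean-square error $\mathrm{RMSE}(r)=\|r-x^0\|_N$.

### 2.4. Outline of the construction

1. The field (2) is unchanged when all amplitudes are multiplied by a positive constant. Hence any strong and fast schedule can be rescaled into a weak and slow one (Appendix A).
2. A pulse of gain adds a multiple of the local field to each amplitude. Commutators of such pulses with the saturation add any continuous function of the local fields (Appendix B).
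3. When all amplitudes are negative, the local field is $b_i$. It serves as an address, so that one group of sites can be updated while the others are read (Appendix C).
4. Intermediate results are stored as digits of the amplitudes. Our operations do not let a site decode its own digits. The final result is therefore sent to the other groups and received back, using (R3) (Appendix D).

## 3. Results

### 3.1. Emulation of first-order algorithms

**Theorem 1.** *Let $(J,b)$ be regular, $u$ computable, $\Delta\ge0$ and $0<\varepsilon<1$. There are constants $\kappa,A_0>0$ and a piecewise constant schedule with*

$$|p-1|\le\varepsilon,\qquad|\tilde K|\le\varepsilon,\qquad|\tilde K\eta|\le\varepsilon\tag{5}$$

*for which the following holds. For $A_s\ge A_0$ and all sufficiently large $N$, the CIM with $F=F_+$ and $r=(1,\dots,1)$ satisfies*

$$c(T)/\kappa\approx_\varepsilon u$$

*with probability at least $1-\varepsilon$.*

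The gain takes both signs in these schedules. By (5), the machine stays arbitrarily close to its oscillation threshold.

### 3.2. Optimal performance in compressed sensing

**Theorem 2.** *Consider the model of Section 2.3, with $F=F_+$, $r=(1,\dots,1)$ and $\Delta\ge0$. Let $0<\varepsilon<1$. For each statement below, there are a schedule satisfying (5) and a constant $A_0$ such that the statement holds with probability at least $1-\varepsilon$, for $A_s\ge A_0$ and all large $N$.*

*(a) $\mathrm{Err}(\sigma)\le\mathcal E(v_*)+\varepsilon$.*

*(b) A fixed rescaling and clipping of $c(T)$ has $\mathrm{RMSE}^2\le\mathrm{mmse}(v_*)+\varepsilon$.*

*(c) If $\beta=0$ and*

$$\alpha>\alpha_{\rm MP}:=\sup_{v>0}\frac{\mathrm{mmse}(v)}{v},$$

*then one run followed by one CDP step gives $\mathrm{RMSE}\le\varepsilon$.*

The schedules depend only on $a,\alpha,\beta,g,\Delta$ and $\varepsilon$. The feedback $F_+$ is used for signed as well as non-negative signals.

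**Theorem 3.** *Consider the model of Section 2.3, with fixed $\Delta>0$ and $0<A_s<\infty$, and with either choice of $F$. Start the hybrid system from a constant vector $r$, and perform a fixed number of alternations with arbitrary schedules. Assume that, for some $\alpha'<\alpha$, every support passed to the CDP has at most $\alpha'N$ elements w.h.p. Then, for every $\varepsilon>0$, every $\sigma$ and $r$ produced satisfy, w.h.p.,*

$$\mathrm{Err}(\sigma)\ge\mathcal E(v_*)-\varepsilon,\qquad \mathrm{RMSE}(r)^2\ge\mathrm{mmse}(v_*)-\varepsilon .$$

The assumption on the supports makes the least-squares problems well posed. It is vacuous for a single run without a CDP step. Under the conditions of Theorem 3, the infimum of the limiting support error over all schedules and saturation parameters is therefore exactly $\mathcal E(v_*)$.

### 3.3. Phase diagram when $\beta=0$

If $\alpha<\alpha_{\rm MP}$, then $v_*>0$, and Theorem 3 gives $\mathrm{RMSE}^2\ge\alpha v_*-\varepsilon$. Together with Theorem 2(c), this shows that the optimal critical line under these conditions is $\alpha=\alpha_{\rm MP}$.

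We have $\alpha_{\rm MP}\ge a$, because $\mathrm{mmse}(v)/v\to a$ as $v\to0$ [20]. For Gaussian $g$ the inequality is strict (Appendix F). In that case the L0 line is not accessible under the conditions of Theorem 3. This does not conflict with the existence of the steady state predicted in [5].

On the other hand, $\alpha_{\rm MP}$ is at most the L1 threshold, since the posterior mean is at least as accurate as soft thresholding [11]. For Gaussian $g$ and $a=0.4$, the numerical values are about $0.59$ and $0.75$, respectively [12].

The remaining gap closes if the columns of $A$ are given unequal gains.

**Corollary 4.** *Let $\beta=0$ and $\alpha>a$. Suppose that $y=A(D\circ x^0)$, where the known gains $D_i$ are independent and $\log D_i$ is uniform on $[0,L]$. If $L$ is large enough in terms of $a$ and $\alpha$, the conclusion of Theorem 2(c) holds for the estimate $(r_i/D_i)_i$.*

The device is the power allocation used in coding theory [21]. For digital AMP, the line $\alpha=a$ was previously attained by spatial coupling [12, 22].

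### 3.4. Application to the Sherrington–Kirkpatrick model

Let $J_{ij}=J_{ji}$ be independent $\mathcal N(0,1/N)$ variables for $i<j$, with $J_{ii}=0$. Let $P_*$ be the limit of $\max S^TJS/(2N)$ over $S\in\{\pm1\}^N$. We supply an independent standard Gaussian vector as an auxiliary Zeeman term $b$.

**Corollary 5.** *Assume the no-overlap-gap hypothesis of [23], namely that the support of the Parisi measure is an interval $[0,q_*]$ at all sufficiently low temperatures. For every $\varepsilon\in(0,1)$ there are a schedule and a constant $A_0$ as in Theorem 1 such that $S=2H(c(T))-1$ satisfies*

$$S^TJS/(2N)\ge P_*-\varepsilon$$

*with probability at least $1-\varepsilon$, for $A_s\ge A_0$ and all large $N$.*

## 4. Discussion

### 4.1. Summary and conclusion

On regular ensembles, the W-SDE with binarized feedback can be programmed through three global waveforms to perform any fixed coordinatewise first-order computation. For Gaussian CS and size-independent running times, its best performance is given by the single macroscopic equation (4), under the conditions of Theorem 3. When $\beta=0$ and $\alpha>\alpha_{\rm MP}$, the basin-of-attraction problem observed in [5] is thus not an inherent limitation of the model.

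### 4.2. Role of binarization

The proof uses binarization in three ways. It makes the feedback invariant under rescaling. It keeps the local fields constant while the amplitudes are manipulated. It also bounds the influence of the few pulses that escape control. The feedback circuit only evaluates (2), and all intermediate results are held in the OPO amplitudes.

### 4.3. Scope of the assumptions

Our schedules come from nested approximations, and we expect the resulting $T$ and $A_0$ to be very large. We do not claim that present devices can run them. The results concern the W-SDE, and not the full master equation. Theorem 3 does not cover $\Delta=0$ or running times that grow with $N$.

### 4.4. Open problems

The commutators in Appendix B need gains of both signs. We do not know whether a positive gain suffices to reach $\alpha_{\rm MP}$. It would also be useful to know how closely short schedules can approach this line.

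## Appendix A. Reduction of the W-SDE

In Appendices A–D, the ensemble is regular, $F=F_+$ and $r=(1,\dots,1)$. We work on the event in (R1), so that

$$\|b-J\sigma\|_N\le2C\quad\text{for all }\sigma\in\{0,1\}^N.\tag{A.1}$$

A *program* is a piecewise constant real triple $(\mu,K,\eta)$ on an interval $[0,T]$, independent of $N$ and of the instance. A *$\delta$-run* of the program is a continuous path satisfying

$$
x_i(t)=x_i(0)+\int_0^t\big[\mu x_i-x_i^3+K(h_i-\eta)\big]dt'+e_i(t),\qquad h=b-J\sigma(t'),\tag{A.2}
$$

for some measurable $\sigma(t)\in\{0,1\}^N$, subject to two conditions:

- all but $\delta N$ sites are *quiet*, meaning $\sup_t|e_i(t)|\le\delta$;
- for $t\ge\delta$, we have $\sigma(t)=H(x(t''))$ for some $t''\in[t-\delta,t]$.

The restriction of a $\delta$-run to a subinterval is a $2\delta$-run. This lets us concatenate programs.

A vector $u$ is *reachable* if, for every $\varepsilon>0$, there are a program and $\delta>0$ such that w.h.p. every $\delta$-run with $x(0)=0$ has $x(T)\approx_\varepsilon u$. The zero vector is reachable. So is any vector that, for every $\varepsilon$, is w.h.p. $\approx_\varepsilon$ some reachable vector.

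**Lemma 1.** *The conclusion of Theorem 1 holds for every reachable $u$.*

*Proof.* Take a program and $\delta$ for accuracy $\varepsilon$. Use the pump rate $1+\kappa^2\mu(\kappa^2t)$, the gain $\kappa^3K(\kappa^2t)$ and the threshold $\eta(\kappa^2t)$. Fix $\kappa$ so small that (5) holds and $\kappa^2\Delta\le\delta$. Then $x(t)=c(t/\kappa^2)/\kappa$ satisfies (A.2) and the condition on $\sigma$, with

$$
\kappa e_i(\kappa^2t)=-\int_0^ts_i^2c_i\,dt'+A_s^{-1}\int_0^t\sqrt{c_i^2+s_i^2+\tfrac12}\,dW_{i,1}.
$$

Condition on the instance. By Itô's formula, (A.1) and Gronwall's inequality, $\mathbb E(\|c\|_N^2+\|s\|_N^2)$ is bounded during the run, uniformly in $N$ and $A_s\ge1$. Since $p\ge0$, Itô's formula for $s_i^2$ gives

$$
2\,\mathbb E\int(1+c_i^2)s_i^2\,dt\le A_s^{-2}\,\mathbb E\int\big(c_i^2+s_i^2+\tfrac12\big)dt .
$$

This bounds the first term of $e_i$, because $2|c_i|\le1+c_i^2$. Doob's inequality bounds the second. Hence $N^{-1}\sum_i\mathbb E\sup_t|e_i|=O(1/A_s)$, uniformly in $N$. By Markov's inequality, $x$ is a $\delta$-run with probability at least $1-\varepsilon/2$ when $A_s$ is large. ∎

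## Appendix B. Maps generated by the saturation

The flow of $\dot x=-x^3$ is $S_t(x)=x/\sqrt{1+2tx^2}$. We consider continuous maps $\Phi(x,\theta)$ with $x\in\mathbb R$ and a parameter $\theta\in\mathbb R^m$. They are composed in $x$ at fixed $\theta$.

**Lemma 2.** *Let $\mathcal G$ be a set of such maps that is closed under composition and locally uniform limits. Suppose that it contains $S_1$, the maps $\lambda x+q$ and the maps $x+q\theta_k$, for all $\lambda>0$, $q\in\mathbb R$ and $k\le m$. Then it contains $\Lambda(\theta)x+Q(\theta)$ for all continuous $\Lambda>0$ and $Q$.*

*Proof.* Let $\mathcal V$ be the set of polynomials $\phi(x,\theta)$ such that, on every compact set,

$$\inf_{\Phi\in\mathcal G}\ \sup|\Phi-x-t\phi|=o(|t|)\qquad(t\to0).$$

By composition, $\mathcal V$ is a vector space. It contains $1$, $x$ and $\theta_k$. It also contains $x^2$, because for $t>0$

$$\frac{S_1(\pm1+tx)-S_1(\pm1)}{t\,S_1'(\pm1)}=x\mp tx^2+O(t^2).$$

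Let $\phi\in\mathcal V$. Composing $n$ approximations of $x+(t/n)\phi$ gives an Euler scheme with local error $o(1/n)$. The time-$t$ flow of $\dot x=\phi$ is therefore a uniform limit of elements of $\mathcal G$ on every compact set on which it exists.

For $\phi,\psi\in\mathcal V$, run the flows of $\phi,\psi,-\phi,-\psi$ successively, each for time $\sqrt t$. On any compact set and for small $t$, the result is

$$x+t[\phi,\psi]+O(t^{3/2}),\qquad[\phi,\psi]=\phi\,\partial_x\psi-\psi\,\partial_x\phi .$$

Exchanging $\phi$ and $\psi$ gives the opposite sign. Thus $[\phi,\psi]\in\mathcal V$.

For a polynomial $P(\theta)$, we have $[P,x^2]=2Px$ and $[\theta_k,Px]=\theta_kP$. By induction on the degree, $\mathcal V$ contains $P$ and $Px$ for every $P$. Their time-one flows, $x+P$ and $e^Px$, exist everywhere and so belong to $\mathcal G$. The Weierstrass theorem, applied to $Q$ and $\log\Lambda$, completes the proof. ∎

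## Appendix C. Implementation of the maps by programs

**Lemma 3.** *Fix $q\in\mathbb R$ and $\varepsilon>0$. For every sufficiently large $R$ and every $B\ge R$, there are a program and $\delta>0$ with the following property. Let $\bar\sigma\in\{0,1\}^N$. If a $\delta$-run satisfies $R\le(2\bar\sigma_i-1)x_i(0)\le B$ for all but $N/R$ sites, then*

$$x(T)\approx_\varepsilon x(0)+q(b-J\bar\sigma).$$

*Proof.* Use $(\mu,K,\eta)=(0,q/T,0)$, and put $m_i=|q|T^{-1}\int_0^T|h_i|\,dt$. By (A.1), $\|m\|_N\le2C|q|$. Call a site good if it is quiet, satisfies the initial condition and has $m_i\le R/2$. The other sites form a fraction at most

$$f=\delta+1/R+16C^2q^2/R^2 .$$

Take $R\ge4$, and require $T(2B)^3+\delta\le\min(1,\varepsilon/2)$. As long as a good site has moved by at most $R$, its amplitude is at most $2B$ in absolute value. Its displacement is then at most $R/2+1<R$. Hence good sites keep their signs, and $\|\sigma(t)-\bar\sigma\|_N\le\sqrt f$ for $t\ge\delta$.

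The time average $\bar h$ of the field therefore satisfies

$$\|\bar h-(b-J\bar\sigma)\|_N\le C(\sqrt f+\delta/T).$$

Each good site moves by $q\bar h_i$, up to an error $\varepsilon/2$. Choose $R$ large, then $T$ small, then $\delta$ small. Chebyshev's inequality gives the claim. ∎

Partition $\mathbb R$ into finitely many intervals. Let $l(i)$ be the index of the interval containing $b_i$. The sites with a common index form a *group*. A vector is *digital* if its entries lie in a finite set, its alphabet, that does not depend on $N$.

We use two kinds of *context*. Each has a set $G$ of active sites and a finite list of *patterns*.

- In the *global context*, all sites are active and the only pattern is $\bar\sigma=0$.
- In the *context $(G,z)$*, the set $G$ is a group and $z$ is digital. The patterns vanish on $G$ and equal $H(z_j-\vartheta_{l(j)})$ for $j\notin G$, where the cut points $\vartheta_l$ avoid the alphabet. Finitely many choices of cut points give all patterns, including $0$.

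Let $\theta_i$ be the list of the values $(b-J\bar\sigma)_i$ over all patterns. It includes $b_i$. By (A.1), all but an arbitrarily small fraction of the $\theta_i$ lie in a fixed compact set.

A family of continuous maps $\Phi_l(x,\theta)$ is *implementable* in a context if, for all $\varepsilon,B>0$, there are a program and $\delta>0$ such that the following holds w.h.p. Consider any $\delta$-run with $|x_j(0)-z_j|\le\delta$ for all but $\delta N$ inactive sites. Then, with at most $\varepsilon N$ exceptions,

$$
\begin{aligned}
|x_j(T)-z_j|&\le\varepsilon&&\text{for }j\notin G,\\
|x_i(T)-\Phi_{l(i)}(x_i(0),\theta_i)|&\le\varepsilon&&\text{for }i\in G\text{ with }|x_i(0)|\le B .
\end{aligned}
$$

Note that nothing is assumed about the initial amplitudes of the active sites.

Implementable maps are closed under locally uniform limits, since we may restrict $\theta$ to a compact set. They are also closed under composition. To see this, restrict $\theta$ in the same way and first choose the program for the second map, on an interval containing a neighbourhood of the range of the first. Then choose the accuracy of the first program below the tolerance $\delta$ of the second, and small relative to the modulus of continuity of the second map.

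**Lemma 4.** *In every context, $\Lambda(\theta)x+Q(\theta)$ is implementable for all continuous $\Lambda>0$ and $Q$.*

*Proof.* **Step 1: elementary maps.** The following maps are implementable in the global context.

- The map $S_t$ is obtained by idling, that is, by taking $\mu=K=0$ for time $t$.
- The map $\lambda x$ is obtained with $K=0$ and $\mu=(\log\lambda)/T$, for small $T$.
- The map $x+q$ is obtained with $(\mu,K,\eta)=(0,1,-q/T)$, for small $T$.

In the last case, the vector $\int_0^T|h_i|dt$ has norm at most $2CT$, so it is negligible at most sites. In all three cases, the claim follows from continuous dependence for the scalar equation at quiet sites with $|x_i(0)|\le B$.

**Step 2: adding a field.** Fix a context, a pattern $\bar\sigma$ and $q\in\mathbb R$. For $L\ge1$, define

$$
\Pi(x)=x-L\ \text{ on }G,\qquad \Pi(x)=L(x-\vartheta_l)\ \text{ on each inactive group }l .
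$$

Assume that $\Pi$ and $\Pi^{-1}$ are globally implementable for every $L$. We show that $x_i\mapsto x_i+q(b-J\bar\sigma)_i$ is implementable in the given context.

Given $\varepsilon$ and $B$, take $R\ge1/\varepsilon$ from Lemma 3. Let $\omega>0$ be the distance between the cut points and the alphabet, with $\omega=1$ in the global context. The program has four stages.

(i) Idle for a time $\tau$ so short that $S_\tau$ moves the points of $[-B,B]$ and of the alphabet by less than $\min(\varepsilon,\omega)/4$. Afterwards every quiet site has $|x_i|\le B_1:=3+2/\sqrt\tau$, whatever its initial value. Indeed, if $|e_i|\le1$, then $w=|x_i-e_i|$ satisfies $\dot w\le-w^3/8$ whenever $w\ge2$.

(ii) Implement $\Pi$ on $[-B_1,B_1]$ with accuracy $1/(2R)$. For large $L$ and small $\delta$, all but $N/R$ sites now satisfy the hypothesis of Lemma 3 for $\bar\sigma$, with some upper bound independent of $N$.

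(iii) Apply the program of Lemma 3.

(iv) Implement $\Pi^{-1}$ with accuracy $\varepsilon$, on an interval containing all but $O(\varepsilon)N$ of the amplitudes. Such an interval exists by (A.1).

The map $\Pi^{-1}$ is 1-Lipschitz. Up to errors $O(\varepsilon)$ and $O(\varepsilon)N$ exceptions, the active sites starting in $[-B,B]$ have thus moved by $q(b-J\bar\sigma)_i$. The inactive sites have moved by $q(b-J\bar\sigma)_j/L$, which is negligible for large $L$ by (A.1).

**Step 3: the global context.** Here $\Pi$ is a translation, so Step 1 verifies the assumption of Step 2. Thus $x+qb_i$ is implementable. By Lemma 2, so is $\Lambda(b_i)x+Q(b_i)$.

**Step 4: addressing groups.** Choose $\Lambda$ and $Q$ constant on each interval of the partition, except in small neighbourhoods of the endpoints. By (R2), these neighbourhoods contain an arbitrarily small fraction of the $b_i$, w.h.p. Hence every family $\lambda_lx+q_l$ with $\lambda_l>0$ is globally implementable.

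Moreover, $\lambda^{-1}S_1(\lambda x)\to x$ locally uniformly as $\lambda\to0$. Taking $\lambda_l=1$ on $G$ and $\lambda_l\to0$ elsewhere implements $S_1$ on $G$ and the identity on the other groups.

**Step 5: the context $(G,z)$.** A globally implementable family that is the identity outside $G$ is implementable in this context. Step 4 therefore supplies $S_1$ and $\lambda x+q$. It also verifies the assumption of Step 2, which supplies $x+q\theta_k$. Lemma 2 completes the proof. ∎

## Appendix D. Proof of Theorem 1

We first record some consequences of (R1) and (R2). Computable vectors are closed under Lipschitz functions and multiplication by $J$. Each has a limiting law in quadratic Wasserstein distance.

A *quantizer* for a computable vector $w$ is a step function $Q$ with finitely many jumps, none at an atom of the limiting law of $w$. Replacing the jumps by steep ramps shows that $Q(w)$ is computable. A quantizer can be chosen so that $\|Q(w)-w\|_N$ is w.h.p. as small as desired. The vector of group indices is a quantization of $b$, so it is computable.

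A *memory* is a vector $z$ that is digital, computable and reachable. The zero vector is a memory. A memory *stores* $u$ if $u_i=\phi(z_i,l(i))$ for a fixed function $\phi$. Stored vectors are digital and computable.

**Lemma 5.** *Let $z$ be a memory and $G$ a group. Let $w$ be either $b$ or $J(\mathbf 1_{G^c}\circ u)$, where $u$ is stored in $z$. Let $Q$ be a quantizer for $w$. For all sufficiently small $\lambda>0$, the vector*

$$z_i'=Q(w_i)+\lambda z_i\quad(i\in G),\qquad z_j'=z_j\quad(j\notin G)\tag{D.1}$$

*is a memory. It stores $\mathbf 1_G\circ Q(w)$ and everything stored in $z$.*

*Proof.* A function on a finite ordered alphabet is a linear combination of indicators of upper sets. Hence $\mathbf 1_{G^c}\circ u$ is a fixed linear combination of the patterns of the context $(G,z)$. In both cases, $w_i$ is therefore a fixed linear function of $\theta_i$.

If $Q$ is replaced by a continuous function, (D.1) is reachable by Lemma 4. Such a function can be chosen to agree with $Q$ at all but an arbitrarily small fraction of the $w_i$, w.h.p. So $z'$ is reachable. It is also digital and computable.

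For small $\lambda$, the map $(q,z)\mapsto q+\lambda z$ is injective on the finite set of possible pairs. Both $Q(w_i)$ and $z_i$ are then functions of $z_i'$. ∎

By Lemma 1, it suffices to show that every first-order vector $u$ is reachable. Fix $\rho\in(0,1)$ and take $\nu$ from (R3). Since the limiting law of $b$ has no atoms, we can choose a partition whose groups all have at most $\nu N$ sites, w.h.p. Let $J_0$ be the block-diagonal part of $J$ for this partition. Then $\|J_0\|\le\rho$.

Below, all estimates hold w.h.p. The constants in $O(\rho)$ depend on the ensemble and on the construction of $u$, but not on the partition.

**Computing $u$.** Follow the operations that construct $u$. We claim that each intermediate vector can be stored with error $O(\rho)$ in $\|\cdot\|_N$, together with all earlier ones.

For $b$, apply Lemma 5 to each group. For a Lipschitz function of earlier vectors, the same function of their stored approximations is already stored.

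For a product $Ju'$, let $\tilde u'$ be the stored approximation of $u'$. Apply Lemma 5 to each group $G$ in turn, with $w=J(\mathbf 1_{G^c}\circ\tilde u')$ and a sufficiently fine quantizer. This stores a vector within $\rho$ of $(J-J_0)\tilde u'$. Its distance from $Ju'$ is at most

$$\rho+\rho\|\tilde u'\|_N+C\|\tilde u'-u'\|_N=O(\rho).$$

This proves the claim. We obtain a memory storing $\tilde u$ with $\|\tilde u-u\|_N=O(\rho)$.

**Moving $\tilde u$ to the leading digit.** For each group $G$, put

$$w^G=\mathbf 1_{G^c}\circ J(\mathbf 1_G\circ\tilde u).$$

The stored vector $\mathbf 1_G\circ\tilde u$ vanishes on every other group. Applying Lemma 5 to those groups therefore stores an arbitrarily accurate approximation $\tilde w^G$ of $w^G$ that vanishes on $G$. Do this for all $G$.

Finally, apply Lemma 5 once to each group $G$, with $w=\gamma^{-1}J\tilde w^G$, a fine quantizer and a small $\lambda$. Each application preserves the vectors needed by the later ones. Up to an arbitrarily small error, the final memory on $G$ equals

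$$\gamma^{-1}J_{GG^c}J_{G^cG}\,\tilde u_G=\gamma^{-1}\big[(J^2)_{GG}-(J_{GG})^2\big]\tilde u_G .$$

By (R3), the matrix acting on $\tilde u_G$ is within $(\rho+\rho^2)/\gamma$ of the identity. Summing the squared errors over the groups shows that the final memory is within $O(\rho)$ of $u$ in $\|\cdot\|_N$. Since $\rho$ is arbitrary, $u$ is reachable. ∎

## Appendix E. Properties of the Gaussian ensembles

**State evolution.** We use the following known result. It combines the reduction of first-order methods to AMP [13] with state evolution [24, 25]. A version without non-degeneracy assumptions is given in [26, Theorem 2.10 and Appendix F].

*In the model of Section 2.3, let $u$ be a first-order vector. Its construction may also use finitely many independent standard Gaussian vectors, whose entries at one site are denoted by $\zeta$. The empirical law of $(x_i^0,u_i)$ converges in probability, in quadratic Wasserstein distance, to the law of $(X,U_{k+1})$ for some $k$. Here*

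$$U_0=0,\qquad U_{j+1}=f_j(Y_0,\dots,Y_j,\zeta),\qquad Y_j=X+Z_j,$$

*the $f_j$ are Lipschitz, and $(Z_j)$ is centered Gaussian, independent of $(X,\zeta)$, with*

$$\mathbb EZ_jZ_l=\beta^2+\alpha^{-1}\mathbb E(U_j-X)(U_l-X).\tag{E.1}$$

*Conversely, AMP realizes every such recursion by a first-order vector.*

These results are stated for multiplication by $A^TA$. They apply to $J$ because $\|J-(A^TA-I)\|\to0$ in probability. They give (R2), the limiting law of $b$ being that of $Y_0$. State evolution likewise gives (R2) for the ensemble of Section 3.4, where $J$ differs from a Gaussian orthogonal ensemble (GOE) matrix by $o(1)$ in norm. Property (R1) is standard in both cases.

**Verification of (R3).** Put $J'=A^TA-I$ and fix a unit vector $w$. By rotational invariance, we may take $w=e_1$. Then $w^TJ'w=\|Ae_1\|^2-1$, and

$$\|J'w\|^2=(\|Ae_1\|^2-1)^2+\|Ae_1\|^2\chi^2_{N-1}/M,$$

where the chi-square variable is independent of $Ae_1$. These two quantities are within $\rho/4$ of $0$ and $1/\alpha$, except with probability $e^{-c(\rho)N}$ for large $N$.

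The norm of a symmetric matrix is at most twice the maximum of its absolute quadratic form on a $1/4$-net of the sphere. The nets for all supports of size $\lfloor\nu N\rfloor$ contain at most $\binom N{\lfloor\nu N\rfloor}9^{\nu N}$ points. For small $\nu$, a union bound gives (R3) with $\gamma=1/\alpha$. The same argument for a GOE matrix gives $\gamma=1$.

**Conditioning of the CDP step.** For $\alpha'<\alpha$ there is $c_0>0$ such that, w.h.p.,

$$\|Aw\|\ge c_0\|w\|\quad\text{for all $w$ with at most $\alpha'N$ non-zero entries}.\tag{E.2}$$

Indeed, a fixed unit vector satisfies $\mathbb P(\|Aw\|\le t)\le(\sqrt e\,t)^M$ for $t<1$. Let $C'\ge1$ be a constant with $\|A\|\le C'$ w.h.p. The sparse unit vectors have a $t/(2C')$-net with at most $2^N(6C'/t)^{\alpha'N}$ points. For small $t$, a union bound gives (E.2) with $c_0=t/2$.

## Appendix F. Proofs of Theorem 2 and the corollaries

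**Theorem 2.** Start from $v_0=\beta^2+\mathbb EX^2/\alpha$. The iteration $v_{j+1}=\beta^2+\mathrm{mmse}(v_j)/\alpha$ decreases to $v_*$. In (E.1), choose each $f_j$ to be a bounded Lipschitz function of $Y_j$ that approximates the posterior mean in $L^2$. This yields a first-order vector $u$ whose limit is $X+\sqrt vZ$, with $v>0$ arbitrarily close to $v_*$.

For (a), approximate the optimal decision region by a finite union of intervals. There is then a Lipschitz function $\phi$ with finitely many zeros such that $H(\phi(X+\sqrt vZ))$ has error at most $\mathcal E(v_*)+\varepsilon/2$. The limiting law of $\phi(u)$ has no atom at zero. Theorem 1, applied to $\phi(u)$ with sufficiently high accuracy, gives (a). Here and in Appendix G, averages involving $\xi_i$ converge because $\xi_i$ is approximated in mean square by $\min(1,|x_i^0|/t)$ as $t\to0$.

For (b), apply Theorem 1 to $f(u)$, where $f$ is a bounded Lipschitz approximation of the posterior mean. Clip $c(T)/\kappa$ to an interval containing the range of $f$.

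For (c), we have $v_*=0$ and $a\le\alpha_{\rm MP}<\alpha$. Fix $\alpha'\in(a,\alpha)$. By (a), we can arrange $\mathrm{Err}(\sigma)\le\varepsilon'$ for any small $\varepsilon'$, so that (E.2) applies to the estimated support. The least-squares solution then satisfies

$$\|r-x^0\|_N\le(1+\|A\|/c_0)\,\|(1-\sigma)\circ x^0\|_N .$$

The last vector consists of at most $\varepsilon'N$ entries of $x^0$. Since $\mathbb EX^2<\infty$, its norm is w.h.p. arbitrarily small when $\varepsilon'$ is small. ∎

**Strictness of $\alpha_{\rm MP}>a$ for Gaussian $g$.** By scaling, take $g=\varphi_1$. Put $Y=X+\sqrt vZ$ and $\pi=\mathbb P(X\ne0\mid Y)$. The law of total variance gives

$$\mathrm{mmse}(v)=\frac{av}{1+v}+\frac{\mathbb E[\pi(1-\pi)Y^2]}{(1+v)^2}.$$

As $v\to0$, the event $\sqrt v\le|Y|\le2\sqrt v$ has probability bounded below, and $\pi$ is of order $\sqrt v$ on it. Hence $\mathrm{mmse}(v)\ge av-av^2+c'v^{3/2}$ for some $c'>0$. This exceeds $av$ for small $v$. ∎

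**Corollary 4.** The signal $D\circ x^0$ satisfies the assumptions of Section 2.3 with the same $a$. Consider the risk of hard thresholding at level $k$,

$$\varrho(t)=\mathbb E\big((t+Z)\mathbf 1\{|t+Z|>k\}-t\big)^2 .$$

It is bounded and continuous, and it tends to $1$ as $|t|\to\infty$. Put $\varepsilon'=\min(1,(\alpha-a)/2)$, and choose $k$ so that $\varrho(0)<\varepsilon'$. Then $\varrho\le1+\varepsilon'$ outside some set $\{t_0\le|t|\le t_1\}$ with $t_0>0$.

For every $v$, the variable $DX/\sqrt v$ falls in that set with probability at most $\log(t_1/t_0)/L$. For the signal $DX$, we thus have

$$\alpha_{\rm MP}\le a+\varepsilon'+(\sup\varrho)\log(t_1/t_0)/L,$$

which is less than $\alpha$ for large $L$. Apply Theorem 2(c). Division by $D_i\ge1$ does not increase the error. ∎

**Corollary 5.** Under the stated hypothesis, Montanari [23] constructs an AMP algorithm with Lipschitz updates, a fixed number of steps and an independent Gaussian initialization. Its output, clipped to $m\in[-1,1]^N$, satisfies $m^TJm/(2N)\ge P_*-\varepsilon/2$ w.h.p.

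A measurable map turns $b_i$ into an independent pair consisting of a Gaussian variable and a variable $U_i$ uniform on $[-1,1]$. Both are $L^2$-limits of Lipschitz functions of $b_i$. Use the first as the initialization. Then $u=m-U$ is computable.

Given $J$ and $m$, the signs of the $u_i$ are independent with means $m_i$. Since $J_{ii}=0$, their energy per site has mean $m^TJm/(2N)$ and variance $O(\|J\|^2/N)$. Also, $\mathbb P(|u_i|\le t\mid J,m)\le t$. Theorem 1 therefore reproduces these signs at all but an arbitrarily small fraction $f$ of the sites. This changes the energy per site by at most $2\|J\|\sqrt f$. ∎

## Appendix G. Proof of Theorem 3

In this appendix, first-order vectors may also use finitely many increments of the Brownian motions at each site. Call a vector *weakly computable* if, for every $\varepsilon$, it is w.h.p. $\approx_\varepsilon$ some first-order vector. A bounded weakly computable vector is computable. The product of a bounded computable vector and a computable vector is computable, by truncation of the latter.

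**Step 1: the outputs are computable.** We use induction over the finitely many refresh intervals and CDP steps. The hypothesis is that $c$ and $s$ are weakly computable, and that $H(c)$ and $r$ are computable. It holds initially, and it implies that $h$ is computable.

During a refresh interval, each site solves a two-dimensional SDE with data $(c_i,s_i,h_i)$, driven by fresh independent Brownian increments. The coefficients are locally Lipschitz and the solution does not explode. Euler–Maruyama schemes with truncated coefficients and increments converge to its final value in probability, uniformly for data in compact sets. Each scheme is a Lipschitz function of the data and finitely many increments.

All but a small fraction of the data lie in a compact set, and the sites are conditionally independent. By the law of large numbers, the new $c$ and $s$ are weakly computable.

Since $A_s<\infty$, the diffusion is elliptic, so the final value of $c_i$ has no atom at zero. The probability that $|c_i|\le t$ is upper semicontinuous in the data and decreases to zero with $t$. By Dini's theorem, the convergence is uniform on compact sets. Thus $H$ can be replaced by a steep ramp at all but a small fraction of the sites, and $H(c)$ is computable.

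For a CDP step, consider the iteration

$$r^{(0)}=0,\qquad r^{(k+1)}=r^{(k)}+t\,\sigma\circ(b-A^TAr^{(k)}),$$

with a small fixed $t>0$. Every iterate is computable. By (E.2), w.h.p. the iterates converge to the least-squares solution at a geometric rate independent of $N$. That solution is therefore computable, which completes the induction.

**Step 2: the bound for first-order vectors.** This step is the argument of [13, 14]. In the notation of Appendix E, let $v_j$ be the least variance of

$$\bar Z=\sum_{l\le j}w_lZ_l\quad\text{subject to}\quad\sum_{l\le j}w_l=1 .$$

At the minimum, every $Z_l-\bar Z$ is uncorrelated with $\bar Z$. These differences are thus independent of $(X,\bar Z)$. Any function of $(Y_0,\dots,Y_j,\zeta)$ is consequently a randomized function of the single observation $X+\bar Z$.

By (E.1),

$$v_{j+1}=\beta^2+\frac1\alpha\min_{\sum w_l=1}\mathbb E\Big(\sum_{l\le j+1}w_lU_l-X\Big)^2\ge\beta^2+\frac{\mathrm{mmse}(v_j)}\alpha .$$

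Since $v_0\ge v_*$, induction gives $v_j\ge v_*$ for all $j$. Hence every first-order vector has limiting mean squared error at least $\mathrm{mmse}(v_*)$. If it takes values in $[0,1]$, it defines a randomized test, so the limit of $N^{-1}\sum_i|u_i-\xi_i|$ is at least $\mathcal E(v_*)$. Both bounds pass to computable vectors, and Step 1 completes the proof. ∎
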